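# On the identification of the optimal partition for semidefinite optimization with randomly perturbed data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohammad-Nezhad and Terlaky showed that the optimal partition of a semidefinite optimization problem can be read from an interior solution once the barrier parameter $\mu$ is below a threshold. Their threshold depends on a condition number, an error bound constant and the degree of singularity, and it can be doubly exponentially small. We prove polynomial thresholds for randomly perturbed problems that satisfy the interior point condition.

First, fix any linearly independent $n\times n$ constraint matrices, and add Gaussian noise of size $\rho$ to the right hand side and the objective. Outside an event of probability $\delta$, comparing the eigenvalues of a central solution with $\sqrt\mu$ identifies the partition of the perturbed problem for all $\mu<\delta^2\rho^2/(16n^5)$. The dimensions are found exactly and the subspaces approximately. The powers of $\delta$ and $\rho$ are optimal for this test.

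Second, we let strict complementarity fail, by perturbing normalized constraint matrices while keeping a prescribed normalized optimal pair. The threshold is then polynomial in $1/n$, $\delta$, $\rho$ and the smallest positive eigenvalue of that pair.

In the first model we also give a rounding procedure that converges quadratically to the exact optimal solution. Its threshold is polynomial in $1/n$, $\delta$, $\rho$ and the reciprocal of a bound on that solution.

**Key words.** Semidefinite optimization, Optimal partition, Strict complementarity, Interior point methods, Smoothed analysis

**AMS subject classifications.** 90C22, 90C51, 68Q87

## 1. Introduction

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices, with inner product $C\bullet X=\operatorname{tr}(CX)$ and dimension $\bar n=n(n+1)/2$. We study the semidefinite optimization (SDO) problems

$$
(P)\quad\min\{C\bullet X\mid \mathcal AX=b,\ X\succeq0\},\qquad
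(D)\quad\max\{b^Ty\mid \mathcal A^*y+S=C,\ S\succeq0\},
$$

where $\mathcal AX=(A^i\bullet X)_{i=1}^m$ and $A^1,\dots,A^m\in\mathbb S^n$ are linearly independent. The *interior point condition* (IPC) asks for a feasible solution with $X,S\succ0$. Under the IPC the optimal sets $\mathcal P^*$ and $\mathcal D^*$ are nonempty and compact, and the duality gap is zero. For each $\mu>0$ there is then a unique feasible $(X(\mu),y(\mu),S(\mu))$ with $X(\mu)S(\mu)=\mu I$. These central solutions converge to an optimal solution as $\mu\to0$ [10, 11].

Interior point methods (IPMs) keep their iterates in a neighborhood of the central path. For $\tau\ge1$ we use

$$
\mathcal W(\tau)=\{(X,y,S)\text{ feasible}\mid X,S\succ0,\ \lambda_{\min}(XS)\ge\mu/\tau\},\qquad\mu=X\bullet S/n .
$$

The set $\mathcal W(1)$ is the central path, and $\mathcal W(\tau)$ contains the neighborhood $\lambda_{\max}(XS)\le\tau\lambda_{\min}(XS)$.

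In the latter neighborhood, Mohammad-Nezhad and Terlaky [12, Theorems 11 and 18] identify the optimal partition under a condition that includes

$$
\mu<\frac1n\Big(\frac{\sigma}{c\,n^{3/2}\tau}\Big)^{1/\gamma},\qquad\gamma=2^{-d}.\tag{1}
$$

Here $\sigma$ is a condition number, $d$ is the degree of singularity, and $c$ is the constant in Sturm's error bound [21]. Their a priori lower bound on $\sigma$ is doubly exponentially small, and $c$ is not estimated.

Later work studied convergence rates of the central path [5], the role of the degree of singularity [15, 19], and local acceleration of IPMs [13]. It does not give a polynomial threshold. No such threshold can be expected for all problems, because the central path may converge like a power of $\mu$ whose exponent is exponentially small in $n$ [5, Example 1.1].

For linear optimization, probabilistic termination bounds were proved by Ye [24] and, for perturbed data, by Spielman and Teng [18]. The latter is the closest precedent for this paper. For SDO, strict complementarity is known to be generic [2, 16], but genericity gives no bound on $\sigma$. General tube estimates [7] involve the degree of the set of ill-posed data, and algebraic degrees in SDO can be exponentially large [14]. Smoothed analyses also exist for low-rank factorizations [6] and for exact feasibility [25]. To our knowledge, no earlier probabilistic bound on the identification threshold is polynomial in $n$.

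We prove the following results under the IPC.

- For every problem, the factor $n^{3/2}$ in (1) can be replaced by $n$ (Theorem 4). This is a modest refinement, and it is the starting point for the rest.
- For every $\mathcal A$, if $b$ and $C$ receive Gaussian noise of size $\rho$, then $\sigma<\varepsilon$ has probability at most $4n^{3/2}\varepsilon/\rho$ (Theorem 7). Consequently, with failure probability $\delta$, condition (1) can be replaced by $\mu<\delta^2\rho^2/(16\tau^2n^5)$ (Theorem 8). None of $\sigma$, $c$, $d$, $m$ or the size of the data appears.
- If normalized constraint matrices are perturbed while a normalized optimal pair is kept, the threshold is polynomial in $1/n$, $1/\tau$, $\delta$, $\rho$ and the smallest positive eigenvalue of that pair. Strict complementarity may fail here (Theorem 11).
- In the first model, Newton's method rounds to the exact solution at a quadratic rate. It starts from a duality gap that is polynomial in $1/n$, $\delta$, $\rho$ and the reciprocal of a bound on the solution (Theorem 15).

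In the last three statements, the partition and the solution are those of the perturbed problem.

The main step is Theorem 7. It is an analogue, for optimal solutions, of Wegner's bound on the density of eigenvalues of a random matrix [22, 1]. Its proof uses Gaussian integration by parts, in the manner of Stein [20], together with the fact that primal and dual sensitivities are governed by complementary projections.

Section 2 gives the deterministic bounds, and Section 3 treats the two perturbation models. Section 4 presents the rounding procedure, and Section 5 counts iterations.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_2$ is the operator norm. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. The orthogonal projector onto a subspace $\mathcal V\subseteq\mathbb R^n$ is $P_{\mathcal V}$. We put $\mathcal L=\ker\mathcal A$. A *standard Gaussian matrix* has independent $N(0,1)$ coordinates in an orthonormal basis of $\mathbb S^n$. Two lemmas will be needed.

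**Lemma 1.** *If $X\succeq0$, then $\|X-P_{\mathcal V^\perp}XP_{\mathcal V^\perp}\|^2\le2\|X\|_2\operatorname{tr}(P_{\mathcal V}X)$.*

*Proof.* The left side is at most $2\|XP_{\mathcal V}\|^2=2\operatorname{tr}(P_{\mathcal V}X^2)$, and $X^2\preceq\|X\|_2X$. $\square$

**Lemma 2** (Ball [4]). *A convex body in $\mathbb R^k$ has standard Gaussian surface area at most $4k^{1/4}$. Hence a Gaussian vector with covariance $s^2I$ lies within $\eta$ of the boundary of a given compact convex set with probability at most $8k^{1/4}\eta/s$.*

The second statement follows by integrating the first over the inner and outer parallel sets, which are convex.

## 2. Optimal partition and eigenvalue tests

Assume the IPC. Let $\mathcal B$ and $\mathcal N$ be the ranges of $X^*$ and $S^*$ for a solution in the relative interior of $\mathcal P^*\times\mathcal D^*$, and let $\mathcal T=(\mathcal B+\mathcal N)^\perp$. These three orthogonal subspaces form the optimal partition. Their dimensions are $n_{\mathcal B},n_{\mathcal N},n_{\mathcal T}$. Every optimal $X$ has its range in $\mathcal B$, and every optimal $S$ has its range in $\mathcal N$ [11]. Strict complementarity means $\mathcal T=\{0\}$.

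The condition number of [12] is

$$
\sigma=\min\Big\{\max_{X\in\mathcal P^*}\lambda_{n_{\mathcal B}}(X),\ \max_{(y,S)\in\mathcal D^*}\lambda_{n_{\mathcal N}}(S)\Big\},
$$

where a term is omitted if its dimension is zero. If some optimal pair satisfies $X^*+S^*\succeq\varepsilon I$ with $\varepsilon>0$, then $\mathcal T=\{0\}$ and $\sigma\ge\varepsilon$.

For a feasible pair $(X,S)$ and an optimal pair $(X^*,S^*)$, we have $X-X^*\in\mathcal L$ and $S-S^*\in\mathcal L^\perp$. Therefore

$$
X\bullet S^*+X^*\bullet S=X\bullet S.\tag{2}
$$

We measure the vanishing part of $(X,S)$ by

$$
\omega=\max\{\|P_{\mathcal B^\perp}XP_{\mathcal B^\perp}\|_2,\ \|P_{\mathcal N^\perp}SP_{\mathcal N^\perp}\|_2\}.
$$

**Definition 3.** The *test at level $\theta$* returns the spans $\hat{\mathcal B}$ and $\hat{\mathcal N}$ of the eigenvectors of $X$ and $S$, respectively, whose eigenvalues are at least $\theta$. It *identifies the optimal partition with error $e$* if

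$$
\dim\hat{\mathcal B}=n_{\mathcal B},\quad\dim\hat{\mathcal N}=n_{\mathcal N},\quad
\|P_{\hat{\mathcal B}}-P_{\mathcal B}\|_2\le e,\quad\|P_{\hat{\mathcal N}}-P_{\mathcal N}\|_2\le e.
$$

In that case $n_{\mathcal T}$ is also known, and $I-P_{\hat{\mathcal B}}-P_{\hat{\mathcal N}}$ is within $2e$ of $P_{\mathcal T}$.

**Theorem 4.** *Let $(X,y,S)\in\mathcal W(\tau)$.*

1. *For $i\le n_{\mathcal B}$, we have $\lambda_i(X)\ge\sigma/(n\tau)$ and $\lambda_{n-i+1}(S)\le n\mu/\sigma$.*
2. *For $i\le n_{\mathcal N}$, we have $\lambda_i(S)\ge\sigma/(n\tau)$ and $\lambda_{n-i+1}(X)\le n\mu/\sigma$.*
3. *For $n_{\mathcal B}<i\le n_{\mathcal B}+n_{\mathcal T}$, both $\lambda_i(X)$ and $\lambda_{n-i+1}(S)$ lie in $[\mu/(\tau\omega),\omega]$.*

*If $\omega<\theta\le\sigma/(n\tau)$, the test at level $\theta$ identifies the optimal partition with error $\sqrt{n\tau\omega/\sigma}$. If $\mathcal T=\{0\}$, then $\omega\le n\mu/\sigma$.*

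*Proof.* Choose an optimal pair with $X^*\succeq\sigma P_{\mathcal B}$ and $S^*\succeq\sigma P_{\mathcal N}$. By (2),

$$
\operatorname{tr}(P_{\mathcal N}X)+\operatorname{tr}(P_{\mathcal B}S)\le n\mu/\sigma .
$$

This proves the last assertion. With the Courant–Fischer theorem, it also gives the upper bounds in parts 1 and 2.

Membership in $\mathcal W(\tau)$ gives $S\succeq(\mu/\tau)X^{-1}$. Hence (2) yields $\operatorname{tr}(X^{-1}X^*)\le n\tau$, so $X^*\preceq n\tau X$. Symmetrically, $S^*\preceq n\tau S$. The lower bounds in parts 1 and 2 follow.

The Courant–Fischer theorem gives $\lambda_i(X)\le\omega$ for $i>n_{\mathcal B}$ and $\lambda_i(S)\le\omega$ for $i>n_{\mathcal N}$. Since $\lambda_i(X)\lambda_{n-i+1}(S)\ge\mu/\tau$, part 3 follows. These bounds also show that the test returns the correct dimensions.

Finally, $X\succeq\frac{\sigma}{n\tau}P_{\hat{\mathcal B}}$, so $\|P_{\hat{\mathcal B}}v\|^2\le n\tau\omega/\sigma$ for every unit $v\perp\mathcal B$. For subspaces of equal dimension, $\|P_{\hat{\mathcal B}}-P_{\mathcal B}\|_2=\|P_{\hat{\mathcal B}}P_{\mathcal B^\perp}\|_2$. The same argument applies to $\mathcal N$. $\square$

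The number $\omega$ is at most the distance to the optimal set, which is bounded by $c(n\mu)^\gamma$ in [12]. Thus $\mu<\frac1n(\sigma/(cn\tau))^{1/\gamma}$ suffices for identification. To go substantially further, we must estimate $\sigma$ and $\omega$ themselves.

## 3. Condition numbers and bounds for perturbed data

### 3.1. Perturbing the right hand side and the objective

**Model I.** The map $\mathcal A$, the vector $\bar b$, the matrix $\bar C$ and the number $\rho>0$ are arbitrary. With independent standard Gaussian matrices $G_1$ and $G_2$, put

$$
b=\bar b+\rho\,\mathcal AG_1,\qquad C=\bar C+\rho G_2 .
$$

If the $A^i$ are orthonormal, this adds independent $N(0,\rho^2)$ noise to each $b_i$.

Write $b=\mathcal AU$, where $U=\bar U+\rho G_1$ and $\mathcal A\bar U=\bar b$. The linear constraints become $X\in U+\mathcal L$ and $S\in C+\mathcal L^\perp$. The IPC is the event

$$
\mathcal I=\{U\in\mathbb S^n_{++}+\mathcal L,\ \ C\in\mathbb S^n_{++}+\mathcal L^\perp\}.
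$$

It holds, for instance, when the unperturbed problem has a feasible pair whose eigenvalues all exceed $\rho\max_j\|G_j\|_2$. We do not assume that $\mathcal I$ is likely, so the first lemma allows a domain with boundary.

**Lemma 5.** *Let $\Omega\subseteq\mathbb S^n$ be open, with $\Omega+\mathbb S^n_+\subseteq\Omega$. Let $\Phi:\Omega\to\mathbb S^n$ be continuously differentiable, with $-I\preceq\Phi\preceq0$ and $\operatorname{div}\Phi\le0$. If $Y=\bar Y+\rho G$ with $G$ standard Gaussian, then*

$$
\mathbb E\big[-\mathbf 1_{\Omega}(Y)\operatorname{div}\Phi(Y)\big]\le\frac{n^{3/2}}{2\rho}.
$$

*Proof.* Let $f_\eta$ be the convolution of the indicator of $\Omega+2\eta I$ with a smooth probability density supported in $\{\|H\|\le\eta\}$. Then $0\le f_\eta\le1$, and the support of $f_\eta$ lies in $\overline\Omega+\eta I\subseteq\Omega$. Also $f_\eta\to1$ pointwise on $\Omega$ as $\eta\to0$. Since $f_\eta$ is nondecreasing in the semidefinite order, $\nabla f_\eta\succeq0$.

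Extend $V=f_\eta\Phi$ by zero. This field is continuously differentiable and satisfies $0\preceq-V\preceq I$. Because $\nabla f_\eta\bullet\Phi\le0$,

$$
-\operatorname{div}V\ge-f_\eta\operatorname{div}\Phi\ge0 .
$$

Take a smooth compactly supported $\zeta$ with $0\le\zeta\le1$ and $\zeta(0)=1$, and put $\zeta_k(Y)=\zeta(Y/k)$. Integration by parts gives

$$
\mathbb E[-\zeta_k\operatorname{div}V]=\mathbb E[\nabla\zeta_k\bullet V]+\rho^{-1}\mathbb E[\zeta_k\,G\bullet(-V)].
$$

The first term on the right tends to zero as $k\to\infty$. In the second, $G\bullet(-V)$ is at most the sum of the positive eigenvalues of $G$. By symmetry, the expectation of that sum is

$$
\tfrac12\mathbb E\sum_i|\lambda_i(G)|\le\tfrac12\sqrt{n\bar n}\le\tfrac12n^{3/2}.
$$

Apply Fatou's lemma as $k\to\infty$, and again as $\eta\to0$. $\square$

Next we differentiate a central solution with respect to the data. Fix $\mu>0$, write $X=X(\mu)$ and $S=S(\mu)$, and define a positive definite operator on $\mathbb S^n$ by

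$$
\Theta H=\mu^{-1/2}X^{1/2}HX^{1/2}.
$$

Let $\Pi$ be the orthogonal projector onto $\Theta^{-1}\mathcal L$. The orthogonal complement of this subspace is $\Theta\mathcal L^\perp$.

**Lemma 6.** *On $\mathcal I$, the pair $(X,S)$ is a smooth function of $(U,C)$, and*

$$
dX=J\,dU-K_1\,dC,\qquad dS=-K_2\,dU+(I-J^*)\,dC,\tag{3}
$$

*where $K_1=\Theta\Pi\Theta$, $\ K_2=\Theta^{-1}(I-\Pi)\Theta^{-1}$ and $J=\Theta(I-\Pi)\Theta^{-1}$.*

*Proof.* Differentiating $S=\mu X^{-1}$ gives $\Theta^{-1}dX=-\Theta\,dS=:\xi$. The linearized constraints are $\xi-\Theta^{-1}dU\in\Theta^{-1}\mathcal L$ and $\xi+\Theta\,dC\in\Theta\mathcal L^\perp$. Their unique solution is

$$
\xi=(I-\Pi)\Theta^{-1}dU-\Pi\Theta\,dC .
$$

The implicit function theorem gives smoothness and (3). $\square$

**Theorem 7.** *In Model I, let $\mu,\varepsilon>0$. Let $x_i$ be the eigenvalues of $X(\mu)$, and let $s_i=\mu/x_i$ be the corresponding eigenvalues of $S(\mu)$. Then*

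$$
\mathbb E\big[\mathbf 1_{\mathcal I}\cdot\#\{i\mid x_i\le\varepsilon,\ s_i\le\varepsilon\}\big]\le\frac{4n^{3/2}\varepsilon}{\rho}.\tag{4}
$$

*The limit $(X^*,S^*)$ of the central path satisfies*

$$
\Pr\big[\mathcal I\text{ and }\lambda_{\min}(X^*+S^*)<\varepsilon\big]\le\frac{4n^{3/2}\varepsilon}{\rho}.\tag{5}
$$

*In particular, the event that the IPC holds and $\sigma<\varepsilon$ has probability at most $4n^{3/2}\varepsilon/\rho$.*

*Proof.* Put $a=\mu/\varepsilon$, and define

$$
\Phi=-a(X+aI)^{-1},\qquad\Psi=-a(S+aI)^{-1}.
$$

Both matrices lie between $-I$ and $0$.

At a given $(U,C)\in\mathcal I$, take orthonormal eigenvectors $q_i$ of $X$. For $i\le j$, let $E_{ij}$ be $q_iq_j^T+q_jq_i^T$ scaled to unit norm. These matrices form an orthonormal basis of $\mathbb S^n$. Put $\pi_{ij}=E_{ij}\bullet\Pi E_{ij}\in[0,1]$.

In this basis $\Theta$ is diagonal, with entries $\sqrt{x_ix_j/\mu}$. The derivative of $\Phi$ with respect to $X$ is also diagonal, with entries $a/((x_i+a)(x_j+a))$. By (3),

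$$
-\operatorname{div}_C\Phi=\frac1\varepsilon\sum_{i\le j}\frac{x_i}{x_i+a}\,\frac{x_j}{x_j+a}\,\pi_{ij}.
$$

The diagonal entries of $\Theta^{-1}$ are $\sqrt{s_is_j/\mu}$, so in the same way

$$
-\operatorname{div}_U\Psi=\frac1\varepsilon\sum_{i\le j}\frac{s_i}{s_i+a}\,\frac{s_j}{s_j+a}\,(1-\pi_{ij}).
$$

Every term in these two sums is nonnegative.

Suppose that $x_i\le\varepsilon$ and $s_i\le\varepsilon$. Then $s_i\ge a$ and $x_i\ge a$. The two terms with index $(i,i)$ therefore contribute at least

$$
\frac{\pi_{ii}}{4\varepsilon}+\frac{1-\pi_{ii}}{4\varepsilon}=\frac1{4\varepsilon}.
$$

Thus $\Pi$, which carries the dependence on the constraint matrices, drops out:

$$
\#\{i\mid x_i\le\varepsilon,\ s_i\le\varepsilon\}\le4\varepsilon\,(-\operatorname{div}_C\Phi-\operatorname{div}_U\Psi).
$$

Apply Lemma 5 to $\Phi$ with $U$ fixed and $\Omega=\mathbb S^n_{++}+\mathcal L^\perp$. Apply it to $\Psi$ with $C$ fixed and $\Omega=\mathbb S^n_{++}+\mathcal L$. Adding the two bounds proves (4).

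The eigenvalues of $X(\mu)+S(\mu)$ are the numbers $x_i+s_i$. If $\lambda_{\min}(X^*+S^*)<\varepsilon$, the count in (4) is therefore positive for all small $\mu$. Fatou's lemma gives (5). The last assertion follows because $X^*+S^*\succeq\varepsilon I$ implies $\sigma\ge\varepsilon$. $\square$

**Theorem 8.** *In Model I, let $0<\delta<1$. Outside an event of probability at most $\delta$, the following holds whenever the IPC does. We have $\mathcal T=\{0\}$ and $\sigma\ge\delta\rho/(4n^{3/2})$. Moreover, for every $\tau\ge1$ and every $(X,y,S)\in\mathcal W(\tau)$ with*

$$
\mu<\frac{\delta^2\rho^2}{16\,\tau^2n^5},\tag{6}
$$

*the test at level $\sqrt\mu$ identifies the optimal partition with error $4n^{5/2}\sqrt{\tau\mu}/(\delta\rho)$.*

*Proof.* Use (5) with $\varepsilon=\delta\rho/(4n^{3/2})$. Outside the exceptional event, $\mathcal T=\{0\}$ and $\sigma\ge\varepsilon$. Condition (6) gives $\sqrt\mu<\sigma/(n\tau)$, and hence $\omega\le n\mu/\sigma<\sqrt\mu$. Theorem 4 applies, with error at most $n\sqrt{\tau\mu}/\sigma$. $\square$

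*Example 9.* The powers of $\delta$ and $\rho$ in (6) cannot be improved. Let $n\ge2$, $m=1$, $\mathcal AX=X_{11}$, $\bar b=0$ and $\bar C=rI$. Denote the trailing block of $C$ of order $n-1$ by $C'$, and the column below $C_{11}$ by $u$. Put $w=-C'^{-1}u$. For large $r$, we have $C'\succeq4\rho I$ and $\|w\|\le1/2$ with probability at least $6/7$, independently of $b$.

On that event, if $b>0$, the IPC holds. Minimizing $C\bullet X-\mu\log\det X$ gives

$$
X(\mu)=b\begin{pmatrix}1\\w\end{pmatrix}\begin{pmatrix}1\\w\end{pmatrix}^{T}+\begin{pmatrix}0&0\\0&\mu C'^{-1}\end{pmatrix},
$$

and $n_{\mathcal B}=1$. If $\sqrt\mu\le\rho$ and $0<b<\sqrt\mu/2$, then $\|X(\mu)\|_2<\sqrt\mu$, so the test returns $\hat{\mathcal B}=\{0\}$. Since $b\sim N(0,\rho^2)$, this failure has probability at least $\sqrt\mu/(7\rho)$.

### 3.2. Perturbing the constraint matrices

In Model I, strict complementarity holds almost surely on $\mathcal I$. To study $\mathcal T\ne\{0\}$, we keep an optimal pair fixed, as is done when hard test problems are generated [23].

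**Model II.** Let $\bar X,\bar S\succeq0$ satisfy $\bar X\bar S=0$ and $\bar X+\bar S\neq0$, and let their positive eigenvalues lie in $[\sigma_0,1]$, where $\sigma_0>0$. Let $1\le m\le\bar n$, $\|\bar A^i\|\le1$, $\bar y\in\mathbb R^m$ and $0<\rho\le1$. With independent standard Gaussian matrices $G_i$, put

$$
A^i=\bar A^i+\rho G_i,\qquad b=\mathcal A\bar X,\qquad C=\bar S+\mathcal A^*\bar y .
$$

The $A^i$ are almost surely linearly independent, and $(\bar X,\bar y,\bar S)$ is always optimal. After scaling, any problem that satisfies the IPC can serve as the unperturbed problem.

Let $\mathcal B_0$ and $\mathcal N_0$ be the ranges of $\bar X$ and $\bar S$. Put $\mathcal T_0=(\mathcal B_0+\mathcal N_0)^\perp$ and $t=\dim\mathcal T_0$. Write $\mathbb S(\mathcal T_0)$ for the symmetric matrices with range in $\mathcal T_0$, and $H_T$ for the $\mathcal T_0\times\mathcal T_0$ block of $H$.

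The next lemma is a quantitative theorem of the alternative. The use of Ball's bound for this purpose follows Dunagan, Spielman and Teng [9].

**Lemma 10.** *Let $t\ge1$, and let $V\subseteq\mathbb S^n$ be a fixed subspace orthogonal to $\mathbb S(\mathcal T_0)$. Put $K=V+(\mathbb S(\mathcal T_0)\cap\mathbb S^n_+)$, and let $K^*$ be its dual cone. Let $0<\eta\le\Lambda$ and $\kappa=4\Lambda^2/\eta^2$. Outside an event of probability at most $9n^3\eta/\rho$, if $\|\mathcal A\|_2\le\Lambda$, one of the following holds.*

(a) *$\|H\|\le\kappa\operatorname{dist}(H,K)$ for all $H\in\mathcal L$. Also, some $Y\in\mathcal L^\perp\cap V^\perp$ has $Y_T\succeq I$ and $\|Y\|\le\kappa\sqrt n$.*

(b) *$\|Y\|\le\kappa\operatorname{dist}(Y,K^*)$ for all $Y\in\mathcal L^\perp$. Also, some $H\in\mathcal L\cap K$ has $H_T\succeq I$ and $\|H\|\le\kappa\sqrt n$.*

*Proof.* We first remove two exceptional events.

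Put $k=\dim V$ and $j=\min\{k,m\}\le n^2$. Consider the $j$ columns of the matrix of $\mathcal A|_V$ if $k\le m$, and its $j$ rows otherwise. If its $j$th singular value is below $\eta$, one of these vectors is within $\sqrt j\,\eta$ of the span of the others. Conditioning on the others and taking a union bound shows that this has probability at most $j^{3/2}\eta/\rho\le n^3\eta/\rho$. Exclude this event.

If $k<m$, let $Q$ be the orthogonal projector onto $(\mathcal AV)^\perp$, and put

$$
\Gamma=\{Q\mathcal Ah\mid h\in\mathbb S(\mathcal T_0),\ h\succeq0,\ \operatorname{tr}h=1\}.
$$

Condition on the restrictions of $\mathcal A$ to $V$ and to the traceless part of $\mathbb S(\mathcal T_0)$. Then $\Gamma$ is a fixed compact convex set translated by $Q\mathcal A(P_{\mathcal T_0}/t)$. This vector is Gaussian, with covariance $(\rho^2/t)I$ on the range of $Q$. By Lemma 2, the origin is within $\eta$ of the boundary of $\Gamma$ in that space with probability at most $8m^{1/4}\sqrt t\,\eta/\rho\le8n^3\eta/\rho$. Exclude this event too. Two cases remain.

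*Suppose that $k<m$ and $\operatorname{dist}(0,\Gamma)>\eta$.* For $v+h\in K$ with $v\in V$ and $h\in\mathbb S(\mathcal T_0)$, put $z=\mathcal A(v+h)$. Then

$$
\|h\|\le\operatorname{tr}h\le\|z\|/\eta,\qquad\|v\|\le(\|z\|+\Lambda\|h\|)/\eta .
$$

Hence $\|v+h\|\le3\Lambda\|z\|/\eta^2$. Apply this to the projection of $H\in\mathcal L$ onto $K$, for which $\|z\|\le\Lambda\operatorname{dist}(H,K)$. This gives the inequality in (a).

Let $z_0$ be the point of $\Gamma$ nearest to the origin. Then $Y=\mathcal A^*z_0/\|z_0\|^2$ is orthogonal to $V$, and it satisfies $Y_T\succeq I$ and $\|Y\|\le\Lambda/\eta$. Thus (a) holds.

*Suppose that $k\ge m$, or that $\Gamma$ contains the ball of radius $\eta$ about the origin.* We claim that every $z\in\mathbb R^m$ equals $\mathcal AH$ for some $H\in K$ with $\|H\|\le3\Lambda\|z\|/\eta^2$. If $k\ge m$, we may take $H\in V$. Otherwise, choose $h\succeq0$ in $\mathbb S(\mathcal T_0)$ with $\operatorname{tr}h=\|z\|/\eta$ and $Q\mathcal Ah=Qz$. Then solve $\mathcal Av=z-\mathcal Ah$ in $V$, and take $H=v+h$.

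For $Y\in\mathcal L^\perp$, apply the claim to $z=-\mathcal AY$. Since $H+Y\in\mathcal L$ and $H\in K$,

$$
\|Y\|^2=-Y\bullet H\le\operatorname{dist}(Y,K^*)\|H\|\le\kappa\operatorname{dist}(Y,K^*)\|Y\| .
$$

Finally, apply the claim to $z=-\mathcal AP_{\mathcal T_0}$, and add $P_{\mathcal T_0}$ to the resulting matrix. This gives the matrix required in (b). $\square$

**Theorem 11.** *In Model II, let $0<\delta<1$, and put*

$$
\kappa=\Big(\frac{144\,n^5}{\delta^2\rho}\Big)^2,\qquad\chi=\frac{16n\kappa^2}{\sigma_0}.
$$

*Outside an event of probability at most $\delta$, the following holds whenever the IPC does. Either $\mathcal T=\{0\}$, or the optimal partition is $(\mathcal B_0,\mathcal N_0,\mathcal T_0)$. For every $\tau\ge1$ and every $(X,y,S)\in\mathcal W(\tau)$ with*

$$
\mu<(n\tau\chi)^{-4},\tag{7}
$$

*the test at level $\mu^{1/4}$ identifies the optimal partition with error $n\tau\chi\mu^{1/4}$. The eigenvalues in part 3 of Theorem 4 lie between $\sqrt\mu/(\tau\chi\sqrt n)$ and $\chi\sqrt{n\mu}$.*

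*Proof.* Apart from the description of the partition, it suffices to prove that

$$
\sigma\ge1/\chi,\qquad\omega\le\chi\sqrt{n\mu}\quad\text{when }n\mu\le1.\tag{8}
$$

Indeed, (7) and (8) give $\omega<\mu^{1/4}<\sigma/(n\tau)$, and Theorem 4 then yields the stated bounds. If $\mathcal T=\{0\}$, the first inequality in (8) implies the second, because $\omega\le n\mu/\sigma$. In particular, (8) holds when $t=0$. Assume that $t\ge1$.

Set $\Lambda=2n^2/\delta$ and $\eta=\delta\rho/(36n^3)$, so that $\kappa=4\Lambda^2/\eta^2$. Since $\mathbb E\sum_i\|A^i\|^2\le2n^4$, Markov's inequality gives $\Pr[\|\mathcal A\|_2>\Lambda]\le\delta/2$.

We use Lemma 10 twice. Let $V_1$ consist of the symmetric matrices supported on the blocks $\mathcal B_0\times\mathcal B_0$ and $\mathcal B_0\times\mathcal T_0$. Let $V_2$ also allow the block $\mathcal B_0\times\mathcal N_0$. The corresponding cones satisfy

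$$
K_{(1)}=\{H\mid HP_{\mathcal N_0}=0,\ H_T\succeq0\},\qquad K_{(2)}^*=\{Y\mid YP_{\mathcal B_0}=0,\ Y_T\succeq0\}.
$$

The total exceptional probability is at most $\delta/2+18n^3\eta/\rho=\delta$. Outside the exceptional events, one of three cases occurs.

*Case 1: (b) holds for $V_1$.* Take the matrix $H$ from (b), and put $h=\kappa\sqrt n$ and $\lambda=\sigma_0/(8h^2)$. Let $x\in\mathcal B_0+\mathcal T_0$ have components of norms $\alpha_1$ and $\alpha_2$. Then

$$
\begin{aligned}
x^T(\bar X+\lambda H)x&\ge(\sigma_0-\lambda h)\alpha_1^2-2\lambda h\alpha_1\alpha_2+\lambda\alpha_2^2\\
&\ge(\sigma_0-3\lambda h^2)\alpha_1^2+\tfrac\lambda2\alpha_2^2\ \ge\ \tfrac\lambda2\|x\|^2 .
\end{aligned}
$$

Hence $(\bar X+\lambda H,\bar S)$ is an optimal pair whose sum is at least $(\lambda/2)I=I/\chi$. Thus $\mathcal T=\{0\}$, and (8) holds.

*Case 2: (a) holds for $V_2$.* The same calculation applies to $(\bar X,\bar S+\lambda Y)$, with $Y$ from (a).

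*Case 3: (a) holds for $V_1$ and (b) holds for $V_2$.* Let $(X,y,S)$ be feasible, and put $H=X-\bar X\in\mathcal L$ and $e=X\bullet S/\sigma_0$. By (2), $\operatorname{tr}(P_{\mathcal N_0}X)\le e$. Setting the $\mathcal N_0$ rows and columns of $H$ to zero gives an element of $K_{(1)}$, and those rows and columns coincide with those of $X$. Lemma 1 and (a) therefore give

$$
\|H\|^2\le2\kappa^2(1+\|H\|)\,e,\qquad\text{so}\qquad\|H\|\le2\kappa^2e+\kappa\sqrt{2e}.
$$

The same bound holds for $S-\bar S$, by (b) for $V_2$. Taking $e=0$ shows that $(\bar X,\bar S)$ is the only optimal pair. Thus the partition is $(\mathcal B_0,\mathcal N_0,\mathcal T_0)$, and $\sigma\ge\sigma_0$. For $n\mu\le1$ we obtain $\omega\le4\kappa^2\sqrt{n\mu}/\sigma_0$, which proves (8). $\square$

*Remark 12.* Theorem 11 does cover failure of strict complementarity. Put $p=\dim\mathcal B_0$ and $q=\dim\mathcal N_0$, and suppose that

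$$
\binom{p+t+1}{2}\le m\le\bar n-\binom{q+t+1}{2}.
$$

Almost surely, $\mathcal A$ is injective on the matrices with range in $\mathcal B_0+\mathcal T_0$, and it maps $V_2$ onto $\mathbb R^m$. Hence $(\bar X,\bar S)$ is the unique optimal pair.

The IPC also holds. If $\bar S+\mathcal L^\perp$ missed $\mathbb S^n_{++}$, separation would give a nonzero $H\succeq0$ in $\mathcal L$ with $H\bullet\bar S=0$. Then $\bar X+H$ would be optimal. The primal side is symmetric. In this range of $m$, therefore, $\mathcal T=\mathcal T_0$ almost surely.

## 4. Rounding to the exact optimal solution

We return to Model I. The rounding procedure of [12] produces a complementary pair with a small infeasibility. We show that, from a polynomially small duality gap, this infeasibility can be driven to zero quadratically. Local quadratic convergence at nondegenerate solutions is classical [3, 8]. Our contribution is a bound on the size of the region of convergence.

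### 4.1. The normal map and its derivative

Let $P$ and $P^\perp$ be the orthogonal projectors of $\mathbb S^n$ onto $\mathcal L$ and $\mathcal L^\perp$. Write $Z=Z_+-Z_-$ with $Z_\pm\succeq0$ and $Z_+Z_-=0$, and put $|Z|=Z_++Z_-$. In the spirit of Robinson's normal map [17], define

$$
F(Z)=P^\perp(Z_+-U)-P(Z_--C)=\tfrac12Z+\tfrac12(P^\perp-P)|Z|-W,
$$

where $W=P^\perp U-PC$.

The pair $(Z_+,Z_-)$ is complementary, and $\|F(Z)\|$ is its distance from the linear constraints. The zeros of $F$ thus correspond to optimal pairs. The map $F$ is $1$-Lipschitz, and it is smooth at nonsingular matrices.

Put $Z^*=X^*-S^*$, where $(X^*,S^*)$ is the limit of the central path. By (5), $Z^*$ is almost surely nonsingular on $\mathcal I$. Let $\beta^*=\|DF(Z^*)^{-1}\|_2$, with $\beta^*=\infty$ if the inverse does not exist.

**Lemma 13.** *In Model I, for all $R,\ell>0$,*

$$
\Pr\big[\mathcal I,\ \|Z^*\|<R,\ \beta^*>1+\ell\big]\le\frac{2n^2R}{\rho\ell}.
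$$

*Proof.* Fix $\mu>0$, and use the notation of Lemma 6. The operators $K_1$ and $K_2$ are positive semidefinite, with ranges in $\mathcal L$ and $\mathcal L^\perp$. Since $JP=0$ and $P^\perp J=P^\perp$, we can write $J=P^\perp+J_0$ with $J_0=PJP^\perp$.

The matrix $Z(\mu)=X(\mu)-S(\mu)$ depends on $(U,C)$ only through $W$. Substituting $dU=P^\perp dW$ and $dC=-P\,dW$ in (3) gives

$$
\frac{\partial Z(\mu)}{\partial W}=I+K_1+K_2+J_0-J_0^* .
$$

Since $J_0$ maps $\mathcal L^\perp$ into $\mathcal L$ and vanishes on $\mathcal L$, we have $\|J_0-J_0^*\|_2=\|J_0\|_2$. Hence

$$
\Big\|\frac{\partial Z(\mu)}{\partial W}\Big\|_2\le1+M_\mu,\qquad M_\mu:=\operatorname{tr}K_1+\operatorname{tr}K_2+\|J_0\|,\tag{9}
$$

where $\|J_0\|$ is the Frobenius norm. Let $\mathcal E_\mu$ be the event that $\mathcal I$ holds and $\|X(\mu)\|,\|S(\mu)\|\le R$. We estimate $M_\mu$ on $\mathcal E_\mu$.

Take unit matrices $E\in\mathcal L$ and $E'\in\mathcal L^\perp$. Condition on all coordinates of the data except $u=C\bullet E$ and $v=U\bullet E'$. The IPC holds on a product of open intervals in the $(u,v)$ plane.

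For fixed $v$, the function $u\mapsto-X\bullet E$ has derivative $k_1=E\bullet K_1E\ge0$. The integral of $k_1$ over the set where $|X\bullet E|\le R$ is thus at most $2R$. The density of $u$ is at most $1/(\sqrt{2\pi}\rho)$, so $\mathbb E[\mathbf 1_{\mathcal E_\mu}k_1]\le R/\rho$. The same holds for $k_2=E'\bullet K_2E'$. Summing over orthonormal bases of $\mathcal L$ and $\mathcal L^\perp$ gives

$$
\mathbb E[\mathbf 1_{\mathcal E_\mu}(\operatorname{tr}K_1+\operatorname{tr}K_2)]\le\bar nR/\rho .
$$

To estimate $J_0$, consider the planar map $(u,v)\mapsto(X\bullet E,\ S\bullet E')$. We claim that it is injective. The differences between two points satisfy $(\Delta X-\Delta U)\bullet(\Delta S-\Delta C)=0$ and $\Delta U\bullet\Delta C=0$. Therefore

$$
\Delta X\bullet\Delta S=\Delta u\,(\Delta X\bullet E)+\Delta v\,(\Delta S\bullet E').
$$

If the two images agree, then $\Delta X\bullet\Delta S=0$. Since $S=\mu X^{-1}$ and $-\log\det$ is strictly convex, this forces $\Delta X=\Delta S=0$. The linear constraints then give $\Delta u=\Delta v=0$, which proves the claim.

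By (3), the Jacobian determinant of this map is $k_1k_2+(E\bullet J_0E')^2$. By injectivity, its integral over the preimage of $[-R,R]^2$ is at most $4R^2$. Thus

$$
\mathbb E[\mathbf 1_{\mathcal E_\mu}(E\bullet J_0E')^2]\le\frac{4R^2}{2\pi\rho^2}.
$$

Summing over the $m(\bar n-m)$ pairs of basis elements and using the Cauchy–Schwarz inequality gives $\mathbb E[\mathbf 1_{\mathcal E_\mu}\|J_0\|]\le\bar nR/\rho$. Altogether,

$$
\mathbb E[\mathbf 1_{\mathcal E_\mu}M_\mu]\le2n^2R/\rho.\tag{10}
$$

Define $F_\mu$ by replacing $|Z|$ with $(Z^2+4\mu I)^{1/2}$ in the second expression for $F$. At $Z=Z(\mu)$ this square root equals $X(\mu)+S(\mu)$, so $F_\mu(Z(\mu))=0$. Hence $\partial Z(\mu)/\partial W=DF_\mu(Z(\mu))^{-1}$.

If $Z^*$ is nonsingular, then $DF_\mu(Z(\mu))\to DF(Z^*)$ as $\mu\to0$. By (9), $\beta^*\le1+\liminf_{\mu\to0}M_\mu$. If also $\|Z^*\|<R$, then $\mathcal E_\mu$ holds for all small $\mu$. The result follows from (10), Fatou's lemma and Markov's inequality. $\square$

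### 4.2. Rounding procedure

> **Algorithm 1.**
>
> **Input.** A feasible solution $(X,y,S)$. Set $Z_0=X-S$.
>
> **Do.** For $k=0,1,\dots$, set $Z_{k+1}=Z_k-DF(Z_k)^{-1}F(Z_k)$.
>
> **Return.** The pairs $((Z_k)_+,(Z_k)_-)$.

**Lemma 14.** *Suppose that $|Z^*|\succeq sI$ with $s>0$, that $\|Z^*\|\le R$, and that $\beta\ge\max\{1,\beta^*\}$ is finite. If the input satisfies $X\bullet S\le s^3/(128\beta^4R)$, then Algorithm 1 is well defined, and*

$$
\|Z_k-Z^*\|\le\frac{s}{2\beta}\,2^{-2^k}\qquad(k\ge0).
$$

*Proof.* We first bound $H=Z_0-Z^*=\Delta X-\Delta S$, where $\Delta X=X-X^*\in\mathcal L$ and $\Delta S=S-S^*\in\mathcal L^\perp$. By orthogonality, $\|\Delta X\|,\|\Delta S\|\le\|H\|$.

In an eigenbasis of $Z^*$, the derivative of $Z\mapsto Z_+$ at $Z^*$ is entrywise multiplication by a matrix $M$ of divided differences. Its entries lie in $[0,1]$. They equal $1$ on the $\mathcal B\times\mathcal B$ block and $0$ on the $\mathcal N\times\mathcal N$ block. Put

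$$
E=(1-M)\circ\Delta X+M\circ\Delta S=(1-M)\circ X+M\circ S .
$$

Then $M\circ H=\Delta X-E$ and $(1-M)\circ H=E-\Delta S$. Consequently $DF(Z^*)H=(P-P^\perp)E$, and so $\|H\|\le\beta\|E\|$.

Entrywise, $E_{ij}^2\le(1-M_{ij})X_{ij}^2+M_{ij}S_{ij}^2$. With $e=X\bullet S/s$, Lemma 1 and (2) give

$$
\|E\|^2\le2(R+\|H\|)\big(\operatorname{tr}(P_{\mathcal N}X)+\operatorname{tr}(P_{\mathcal B}S)\big)\le2(R+\|H\|)\,e .
$$

Since $s\le R$, it follows that

$$
\|H\|\le2\beta^2e+\beta\sqrt{2Re}\le s/(4\beta).
$$

Next, differentiate $|Z|^2=Z^2$ twice at a nonsingular $Z$. The first derivative of $|Z|$ has norm at most $1$. The operator $Y\mapsto|Z|Y+Y|Z|$ has smallest eigenvalue $2\lambda_{\min}(|Z|)$. Hence the second derivative of $|Z|$ has norm at most $2/\lambda_{\min}(|Z|)$. Therefore $DF$ is $(2/s)$-Lipschitz on the ball of radius $s/2$ about $Z^*$.

If $\|Z_k-Z^*\|\le s/(4\beta)$, we obtain $\|DF(Z_k)^{-1}\|_2\le2\beta$, and Taylor's formula gives

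$$
\|Z_{k+1}-Z^*\|\le(2\beta/s)\|Z_k-Z^*\|^2 .
$$

Induction completes the proof. $\square$

**Theorem 15.** *In Model I, let $0<\delta<1$ and $R>0$, and put*

$$
s=\frac{\delta\rho}{8n^{3/2}},\qquad\beta=1+\frac{4n^2R}{\delta\rho}.
$$

*Outside an event of probability at most $\delta$, the following holds whenever the IPC holds and $\|Z^*\|<R$. Start Algorithm 1 from any feasible solution with*

$$
X\bullet S\le\frac{s^3}{128\beta^4R}.\tag{11}
$$

*Then each returned pair is positive semidefinite and complementary, with ranks exactly $n_{\mathcal B}$ and $n_{\mathcal N}$. The $k$th pair is within $s\,2^{-2^k}$ of the unique optimal pair.*

*Proof.* Apply (5) with $\varepsilon=s$, and Lemma 13 with $\ell=\beta-1$. Each excludes an event of probability at most $\delta/2$. Lemma 14 then applies.

Since $\|Z_k-Z^*\|<s$, the matrices $Z_k$ and $Z^*$ have the same inertia. The map $Z\mapsto(Z_+,Z_-)$ is $1$-Lipschitz, which gives the distance bound. Finally, any optimal pair is an admissible input and a fixed point of the iteration. It must therefore equal $(X^*,S^*)$. $\square$

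## 5. Iteration bounds for approximate centers

Consider an IPM whose iterates lie in $\mathcal W(\tau)$ and satisfy $\mu_k\le(1-1/\nu)^k\mu_0$. Short-step methods have $\tau=O(1)$ and $\nu=O(\sqrt n)$ [11]. We assume exact arithmetic and a given starting point.

**Corollary 16.** *Under the hypotheses of Theorem 8, 11 or 15, and outside the corresponding exceptional event, the conclusion of that theorem applies to every iterate whose index $k\ge1$ is at least*

$$
\nu\log\frac{16\tau^2n^5\mu_0}{\delta^2\rho^2},\qquad
\nu\log\big((n\tau\chi)^4\mu_0\big),\qquad\text{or}\qquad
\nu\log\frac{128\,n\beta^4R\mu_0}{s^3},
$$

*respectively. In the last case, a further $O(\log\log(4+s/\epsilon))$ steps of Algorithm 1 give a pair within $\epsilon$ of the optimal pair.*

*Proof.* Substitute $\mu_k<e^{-k/\nu}\mu_0$ in (6), (7) and (11). $\square$

In Model I, a short-step method thus identifies the partition in $O\big(\sqrt n\log(2+n\mu_0/(\delta\rho))\big)$ iterations. The bound in [12, Corollary 19] contains the factor $2^d\log(cn^{3/2}\tau/\sigma)$ where this one has a single logarithm.

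## 6. Concluding remarks

Under the interior point condition, the identification threshold is polynomial with high probability in both perturbation models. In Model I this holds uniformly over all constraint matrices. In Model II it includes problems without a strictly complementary solution, and the threshold depends on the smallest positive eigenvalue of the prescribed pair.

These theorems do not recover the partition of the unperturbed problem in general. For an individual problem, our improvement of (1) is only that of Theorem 4. Example 9 settles the dependence of (6) on $\delta$ and $\rho$, but we do not know the best power of $n$. We have not optimized the exponents in Theorems 11 and 15, and the analysis of the rounding procedure is limited to Model I.
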